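\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic,float}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Ot}{\widetilde O}
\newcommand{\cP}{{\cal P}}
\newcommand{\cQ}{{\cal Q}}
\newcommand{\cT}{{\cal T}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\bf Fast algorithms for the clusters of the vector-valued clustered lasso proximal problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sorting gives the proximal mapping of the clustered lasso regularizer, and hence its clusters, in $O(n\log n)$ operations. We study the case of $n$ vectors in $\Re^d$, with equal weights on the Euclidean norms of all pairwise differences. This is the convex clustering model. Its clusters are difficult to read from a numerical solution, since distinct centroids can be exponentially close. We give a deterministic method that finds the clusters without computing the centroids. For every data set in every dimension, it returns the exact partition in $\Ot(n^2d/\vartheta^2)$ real arithmetic operations, unless the logarithm of the regularization parameter lies in a data-dependent set of measure at most $\vartheta$. For constant $\vartheta$ this is the cost of one direct evaluation of the objective, up to logarithmic factors. In fixed dimension, the method computes the whole cluster hierarchy in $\Ot(n/\delta^2)$ operations, with all fusion values correct to within a factor $1+\delta$. A randomized variant finds the large clusters in the same approximate sense, in time linear in $nd$ when their relative size and $\delta$ are fixed. No separation or distributional assumption on the data is used.
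\end{abstract}

\section{Introduction}

This paper is concerned with the problem
\begin{equation}\label{P}
\min_{x_1,\ldots,x_n\in\Re^d}\Big\{\frac12\sum_{i=1}^n\|x_i-y_i\|^2+\rho\sum_{1\le i<j\le n}\|x_i-x_j\|\Big\},
\end{equation}
where $y_1,\ldots,y_n\in\Re^d$ are distinct points, $\rho>0$, and $\|\cdot\|$ is the Euclidean norm. The minimizer is unique, and its components are called centroids. Indices with equal centroids form a \emph{cluster}, and $\cP(\rho)$ denotes the partition into clusters. Clusters only merge as $\rho$ grows \cite{CGR}. Thus $\cP(\cdot)$ is a hierarchy that changes at no more than $n-1$ \emph{fusion values} of $\rho$. Our aim is to compute these partitions.

For $d=1$, problem \eqref{P} is the proximal problem of the pairwise term of the clustered lasso \cite{She}. Lin, Liu, Sun and Toh \cite{LLST} solve it in $O(n\log n)$ operations by sorting and isotonic regression, and build their semismooth Newton methods on this fact. The whole scalar hierarchy costs no more \cite{HJBV,CGR}. In one dimension, therefore, the exact group structure is as cheap as the value of the regularizer.

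For $d\ge2$, problem \eqref{P} is the corresponding proximal problem for regression with several responses. It is better known as convex clustering or sum-of-norms clustering \cite{PDSD,HJBV,LOL}. There is no ordering to exploit, and the problem is solved iteratively, for example by splitting methods \cite{CL}, stochastic methods \cite{PDJB} or semismooth Newton methods \cite{STY}. The solution path can be approximated by algorithmic regularization \cite{WNA}.

These methods approximate the centroids, whereas the partition is defined by exact equalities. Jiang and Vavasis \cite{JV} addressed this difference. They gave a test that certifies the clusters, and proved that a primal-dual path-following method eventually passes it if $\rho$ avoids finitely many values. We are not aware of a bound on the work that this requires. The difficulty is real: Proposition~\ref{tiny} below gives well-scaled planar data with distinct centroids at distance $O(4^{-n})$, although $\rho$ is at relative distance at least $cn^{-3}$ from every fusion value. Even a solver whose cost is logarithmic in the accuracy would pay a factor of order $n$ to resolve such gaps.

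Our results are listed below. They concern equal weights and hold for all data. We count real arithmetic operations, and $\Ot$ hides logarithmic factors.
\begin{enumerate}
\item In every dimension, a deterministic algorithm computes $\cP(\rho)$ exactly in $\Ot(n^2d/\vartheta^2)$ operations, for all $\log\rho$ outside a data-dependent set of Lebesgue measure at most $\vartheta$ (Theorem~\ref{exact}). A direct evaluation of the objective already takes $\Theta(n^2d)$ operations. For fixed $d$ the bound is $\Ot((n/\vartheta)^{3/2})$.

\item For fixed $d$, a deterministic algorithm computes the entire hierarchy in $\Ot(n/\delta^2)$ operations, with the value of $\rho$ at which any two points fuse correct to within a factor $1+\delta$ (Theorem~\ref{tree}). In general dimension the bound is $\Ot(n^2d/\delta^2)$.

\item In every dimension, a randomized algorithm finds the clusters with at least $n/k$ points, up to a factor $1+\delta$ in $\rho$, in $O(nkd)+\Ot(k^4d/\delta^6)$ operations (Theorem~\ref{sample}).
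\end{enumerate}

The main step is to find a partition between $\cP(\rho)$ and $\cP((1+\delta)\rho)$ at the cost of $\Ot(\delta^{-2})$ gradient evaluations. It has two new ingredients. The first is a smoothing weighted by ranks, for which a maximum principle bounds the residual at every point. The second is a rule that discards points from a candidate set and provably discards no point of the cluster being sought. The exponent $2$ is what permits exact computation. For a typical $\rho$, only about $\delta n$ groups remain undecided at precision $\delta$, so all precisions have about the same cost $(\delta n)^2d/\delta^2$.

The description of clusters that we start from is due to Chiquet, Gutierrez and Rigaill \cite{CGR}; see also \cite{JVZ,DM,NM}. We also use smoothing with acceleration \cite{Nes}, tree codes for kernel sums \cite{BH,GR}, and a bisection on the parameter of the kind used for parametric flows \cite{GGT,Hoc}. The repeated discarding is analogous to trimming in expander decomposition \cite{SW}.

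Section~\ref{sec2} collects the structural facts. Section~\ref{sec3} develops the method for one local search. Section~\ref{sec4} combines the searches and proves the three theorems, and Section~\ref{sec5} discusses their limits.

\bigskip
\noindent{\bf Notation.}
We write $\cP\preceq\cQ$ if each block of the partition $\cP$ lies in a block of $\cQ$. The ratio of the largest to the smallest distance between the data is $\Delta$. Arithmetic, comparisons, rounding and elementary functions have unit cost. The symbol $\Ot$ hides powers of $\log n$, of $\log\log(3\Delta)$, and of the logarithms of the inverse tolerances. We treat two settings together by putting
\[
\cT(N)=N^2d\quad\text{for general $d$},\qquad \cT(N)=N\quad\text{for fixed $d$}.
\]
Only in the second setting do the constants and logarithmic powers in operation counts depend on $d$. All other implied constants are absolute.

\section{Cohesive sets and the clusters of the proximal mapping}\label{sec2}

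We shall contract groups of points, so we allow masses. An \emph{instance} is a finite set $V$ with points $y_a\in\Re^d$, not necessarily distinct, and masses $m_a>0$. For $S\subseteq V$, let $m(S)$ be its mass, let $\bar y_S$ and $\bar x_S$ denote means weighted by mass, and put
\[
G_S(x)=\sum_{\{a,b\}\subseteq S}m_am_b\|x_a-x_b\|.
\]
The clusters of the instance are defined by the minimizer of
\begin{equation}\label{Pm}
\frac12\sum_{a\in V}m_a\|x_a-y_a\|^2+\rho\,G_V(x).
\end{equation}
A \emph{flow} is a family of vectors with $z_{ab}=-z_{ba}$ and $\|z_{ab}\|\le1$. A point $x$ minimizes \eqref{Pm} if and only if some flow satisfies
\begin{equation}\label{kkt}
y_a=x_a+\rho\sum_{b\in V}m_bz_{ab},\qquad \ip{z_{ab}}{x_a-x_b}=\|x_a-x_b\|.
\end{equation}

\subsection{A characterization of the clusters}

\begin{definition}
A nonempty set $S\subseteq V$ is \emph{$\rho$-cohesive} if some flow satisfies $y_a-\bar y_S=\rho\sum_{b\in S}m_bz_{ab}$ for all $a\in S$.
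\end{definition}

To \emph{contract} $S$ is to replace it by one point $\bar y_S$ of mass $m(S)$. The following facts are essentially known \cite{CGR,JVZ,DM,NM}, and we include their short proofs.

\begin{proposition}\label{basic}
\begin{enumerate}
\item[(a)] A $\rho$-cohesive set $S$ is $\rho'$-cohesive for all $\rho'\ge\rho$. For all $x$ and all nonempty $Q\subseteq S$,
\[
\sum_{a\in S}m_a\ip{y_a}{x_a-\bar x_S}\le\rho\,G_S(x),\qquad \|\bar y_Q-\bar y_S\|\le\rho\,m(S\setminus Q).
\]
\item[(b)] Suppose that $y_a=\rho\sum_{b\in S}m_bz_{ab}+u_a$ on $S$, where $z$ is a flow, $\rho\ge0$, and the vectors $u_a$ have diameter at most $\rho' m(S)$. Then $S$ is $(\rho+\rho')$-cohesive.
\item[(c)] The clusters are the maximal $\rho$-cohesive sets. The union of two intersecting $\rho$-cohesive sets is $\rho$-cohesive.
\item[(d)] Contracting a subset of a block of $\cP(\rho)$ preserves the clusters at every $\rho'\ge\rho$. Restricting the instance to a union of blocks of $\cP(\rho)$ preserves the clusters inside that union at every $\rho'\le\rho$.
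\item[(e)] If $T$ is $\rho$-cohesive, then so is $T\cup\{a\in V:\|y_a-\bar y_T\|\le\rho\,m(T)\}$.
\end{enumerate}
\end{proposition}
\begin{proof}
For (a), scale the flow, pair the defining equations with $m_a(x_a-\bar x_S)$, or average them over $Q$, using antisymmetry in the last two cases. For (b), note that $\bar y_S=\bar u_S$ and use the flow $(\rho z_{ab}+(u_a-u_b)/m(S))/(\rho+\rho')$.

For (c), let $S$ be cohesive and replace $x_a$ by $\bar x_S$ on $S$. By convexity, the pairs leaving $S$ do not contribute more to \eqref{Pm} than before. The other terms decrease by
\[
\frac12\sum_{a\in S}m_a\|x_a-\bar x_S\|^2-\sum_{a\in S}m_a\ip{y_a}{x_a-\bar x_S}+\rho\,G_S(x).
\]
By (a) this is positive unless $x$ is constant on $S$, so $S$ lies in a cluster. Conversely, if $S$ is a cluster and $b\notin S$, then $z_{ab}$ in \eqref{kkt} is the same for all $a\in S$. Thus $S$ is cohesive by (b). Applying this characterization to the instance formed by the union of two sets gives the last claim of (c).

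For (d), the objective restricted to vectors that are constant on a set equals the contracted objective plus a constant. The claim about restriction follows from (c), since cohesion of a set depends only on its own data. For (e), consider the instance $T\cup\{a\}$ and contract $T$. The two remaining points are cohesive by (b). Now use (d) and (c).
\end{proof}

\subsection{Distinct centroids can be exponentially close}

\begin{proposition}\label{tiny}
There is $c>0$ with the following property. For each $n\ge2$ there are $n$ points in $\Re^2$, of norm at most $n$ and at mutual distances greater than $2$, for which \eqref{P} has no fusion value below $1+cn^{-3}$, while two centroids at $\rho=1$ are at distance $O(4^{-n})$.
\end{proposition}
\begin{proof}
Let $x_k=(4^{-k},0)$ for even $k$ and $x_k=(0,4^{-k})$ for odd $k$. Define $y$ by \eqref{kkt} with $\rho=1$ and unit masses. Then $x$ is the minimizer and $\|y_k\|\le n$. No pair is $1$-cohesive, so all distances between the data exceed $2$.

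Let $S$ have least element $k$ and another element $j$. By \eqref{kkt},
\[
\sum_{a\in S}\ip{y_a}{x_a-\bar x_S}-G_S(x)=\sum_{a\in S}\|x_a-\bar x_S\|^2+\frac1{|S|}\sum_{b\notin S}\sum_{\{a,a'\}\subseteq S}\ip{z_{ab}-z_{a'b}}{x_a-x_{a'}}.
\]
Each inner product on the right equals $(\|x_a-x_b\|+\|x_{a'}-x_b\|)(1-\cos\varphi)$, where $\varphi$ is the angle at $x_b$. If $k=1$, the first sum is at least a positive constant. If $k>1$, take $(a,a',b)=(k,j,k-1)$, for which $\varphi\ge\arctan\frac14-\arctan\frac1{64}$. In both cases the right side is at least $c4^{-k}/n$. Since $G_S(x)\le n^24^{-k}$, Proposition~\ref{basic}(a) shows that $S$ is not cohesive below $1+cn^{-3}$.
\end{proof}

\section{An accelerated method for locating large cohesive sets}\label{sec3}

In this section the masses are positive integers with sum at most $n$. We are given $\rho>0$, $0<\delta\le1/100$, a mass $m_0$, and a set $V$ of $N$ points with
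\begin{equation}\label{local}
m_0\le m(V)\le96m_0,\qquad {\rm diam}\{y_a:a\in V\}\le40\rho m_0 .
\end{equation}
A \emph{target} is a $\rho$-cohesive subset of $V$ of mass at least $m_0$. We seek a few $(1+12\delta)\rho$-cohesive sets such that every target lies in one of them.

\subsection{A smoothed subproblem and its maximum principle}\label{sub}

Put $\pi_a=m_a/m(V)$ and $v_a=(y_a-\bar y_V)/((1+\delta)\rho\,m(V))$. Then $\sum_a\pi_av_a=0$ and $\|v_a\|\le40$, and each target has $\pi(S)\ge1/96$. Set
\[
L=1+\log(1/\delta),\qquad \eta=c_1/L,\qquad \eps=\eta\delta/(25000L),
\]
where the absolute constant $c_1\in(0,1]$ will be fixed in Proposition~\ref{search}. We weight each point according to the rank of its norm:
\[
p_a=\pi\{b:\|v_b\|\ge\|v_a\|\},\qquad w_a=1/\max\{p_a,2\delta\},\qquad \mu_{ab}=\eps\sqrt{w_a^2+w_b^2}.
\]
Since $\pi\{a:p_a\le t\}\le t$, we have $\sum_a\pi_aw_a\le\int_0^1dt/\max\{t,2\delta\}\le L$. Hence
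\begin{equation}\label{mu}
\mu_{ab}\le\eps/\delta\le\eta,\qquad \sum_{\{a,b\}\subseteq V}\pi_a\pi_b\mu_{ab}\le\eps L .
\end{equation}
The subproblem is to minimize
\[
\Phi(x)=\sum_{\{a,b\}\subseteq V}\pi_a\pi_b\sqrt{\|x_a-x_b\|^2+\mu_{ab}^2}-\sum_a\pi_a\ip{v_a}{x_a}+\frac\eps2\sum_a\frac{\pi_a}{w_a}\|x_a\|^2
\]
over
\[
X=\Big\{x:\ \sum_a\pi_a\|x_a\|\le1,\quad \|x_a\|\le1/\delta\ \text{ for all }a\Big\}.
\]
Its variables serve to separate points and are not approximations to the centroids. For $x\in X$, define the flow $z_{ab}=(x_a-x_b)/\sqrt{\|x_a-x_b\|^2+\mu_{ab}^2}$. It satisfies
\begin{equation}\label{align}
\ip{z_{ab}}{x_a-x_b}\ge\|x_a-x_b\|-\mu_{ab}.
\end{equation}
For $\lambda\ge0$, let $h(\xi)=\lambda\|\xi\|$ if $\|\xi\|\le1/\delta$, and $h(\xi)=+\infty$ otherwise. We call $(x,\lambda)\in X\times[0,\infty)$ \emph{stationary} if $\lambda(1-\sum_a\pi_a\|x_a\|)=0$ and there are vectors $g_a,e_a$ with
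\begin{equation}\label{stat}
v_a=\sum_b\pi_bz_{ab}+g_a+e_a,\qquad g_a\in\partial h(x_a),\qquad \|e_a-\eps x_a/w_a\|\le\eps .
\end{equation}
Section~\ref{impl} shows how to compute such a pair. We now fix one, and call $a$ \emph{capped} if $\|x_a\|=1/\delta$. The capped points have $\pi$-mass at most $\delta$.

The weights were chosen to obtain the following uniform bound.

\begin{lemma}\label{maxp}
For all $a$, we have $\|e_a\|\le31\eps$ and $\|g_a\|\le42$. Moreover, $\lambda\le42$.
\end{lemma}
\begin{proof}
Let $E$ be the maximum of $\|x_b\|/w_b$, attained at $b=a$. We claim that $E\le30$. If $p_a\le2\delta$ then $E\le2$, so assume that $p_a>2\delta$ and $x_a\ne0$. By \eqref{align}, $\ip{z_{ab}}{x_a}\ge\|x_a\|-2\|x_b\|-1$. Pairing \eqref{stat} with $x_a/\|x_a\|$ therefore gives
\begin{equation}\label{low}
\|v_a\|\ge1-3/\|x_a\|+\lambda+\eps E-\eps .
\end{equation}
Let $Q$ consist of the uncapped $b$ with $\|v_b\|\ge\|v_a\|$, so that $\pi(Q)\ge p_a/2$. Put $u_b=\sum_{c\in Q}\pi_cz_{bc}$ and $U=\sum_{b\in Q}\pi_b\|u_b\|^2$. Antisymmetry gives $\sum_{b\in Q}\pi_bu_b=0$, and by the Cauchy--Schwarz inequality,
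\[
U=\frac12\sum_{b,c\in Q}\pi_b\pi_c\ip{z_{bc}}{u_b-u_c}\le\frac{\pi(Q)}2\sqrt{2\pi(Q)U}.
\]
Thus $U\le\pi(Q)^3/2$, and some $b\in Q$ has $\|u_b\|\le\pi(Q)/\sqrt2$. For this $b$, \eqref{stat} gives
\[
\|v_a\|\le\|v_b\|\le1-(1-1/\sqrt2)\,p_a/2+\lambda+\eps E+\eps .
\]
Comparison with \eqref{low} yields $3/\|x_a\|\ge0.14p_a-2\eps\ge p_a/10$. Hence $E=p_a\|x_a\|\le30$.

The bounds on $e_a$ and $g_a$ now follow from \eqref{stat}. If $\lambda>0$, then some $x_a$ is nonzero, and $\lambda\le\|g_a\|$ for that $a$.
\end{proof}

\subsection{The two outcomes of the subproblem}

A small multiplier ends the search.

\begin{lemma}\label{small}
Suppose that $\lambda\le\delta$, and let $T$ be the set of uncapped points. Then
\[
T^+=T\cup\{a\in V:\|y_a-\bar y_T\|\le(1+12\delta)\rho\,m(T)\}
\]
is $(1+12\delta)\rho$-cohesive and contains every target.
\end{lemma}
\begin{proof}
For $a\in T$, \eqref{stat} gives $\|v_a-\sum_{b\in T}\pi_bz_{ab}\|\le\delta+\lambda+31\eps\le3\delta$. These residuals have diameter at most $7\delta\pi(T)$. Since $(1+\delta)(1+7\delta)\le1+9\delta$, Proposition~\ref{basic}(b) shows that $T$ is cohesive at $\rho_1=(1+9\delta)\rho$. The first claim follows from Proposition~\ref{basic}(e).

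A target $S$ meets $T$, because $\pi(S)>\delta$. For $a\in S$, pass from $y_a$ to $\bar y_S$, then to $\bar y_{S\cap T}$, and then to $\bar y_T$. Proposition~\ref{basic}(a) gives
\[
\|y_a-\bar y_T\|\le\rho\,m(S)+\rho\,m(S\setminus T)+\rho_1m(T\setminus S)\le\rho_1m(T)+2\delta\rho\,m(V).
\]
The right side is at most $(1+12\delta)\rho\,m(T)$.
\end{proof}

When the multiplier is large, the vectors $x_a$ are spread out, while each target stays concentrated.

\begin{lemma}\label{large}
\begin{enumerate}
\item[(a)] Every target $S$ satisfies $\sum_{a\in S}\pi_a\|x_a-\bar x_S\|\le\eta$.
\item[(b)] If $\lambda>\delta$, then $\sum_{a\in V}\pi_a\|x_a-s\|\ge1/400$ for every $s\in\Re^d$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Put $D=\sum_{\{a,b\}\subseteq S}\pi_a\pi_b\|x_a-x_b\|$. Pair \eqref{stat} with $\pi_a(x_a-\bar x_S)$ and sum over $S$. By Proposition~\ref{basic}(a), the left side is at most $D/(1+\delta)$.

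On the right, the pairs inside $S$ are bounded below by \eqref{align}. For $b\notin S$, we have
\[
\ip{z_{ab}}{x_a-\bar x_S}\ge\big(\|x_a-x_b\|-\|\bar x_S-x_b\|\big)-\mu_{ab},
\]
and the expression in parentheses has nonnegative mean over $S$ by convexity. So does $\ip{g_a}{x_a-\bar x_S}\ge h(x_a)-h(\bar x_S)$. The terms with $e_a$ contribute at least $-62\eps$. By \eqref{mu},
\[
D/(1+\delta)\ge D-\eps L-62\eps,
\]
and so $D\le126\eps L/\delta$. Convexity also gives $D\ge\frac12\pi(S)\sum_{a\in S}\pi_a\|x_a-\bar x_S\|$. The claim follows because $192\cdot126<25000$.

(b) Denote the sum by $\sigma$, and assume that $\sigma\le1/2$. Since $\sum_a\pi_a\|x_a\|=1$, we have $1/2\le\|s\|\le3/2$. The capped points then have mass at most $2\sigma\delta$. Put $\hat s=s/\|s\|$. For uncapped $a$, including the case $x_a=0$,
\[
\|g_a-\lambda\hat s\|\le2\lambda\|x_a-s\|/\|s\|.
\]
For capped $a$ the left side is at most $84$. Summing \eqref{stat} shows that $\|\sum_a\pi_ag_a\|\le31\eps\le\lambda/2$. Hence $\lambda/2\le4\lambda\sigma+168\delta\sigma\le172\lambda\sigma$.
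\end{proof}

\subsection{A safe rule for discarding points}

Lemma~\ref{large}(a) controls a target only on average. We cannot simply discard the distant points, since the losses over many rounds could destroy its cohesion. The following rule loses nothing.

Let $\|s\|\le1/\delta$, and write $r_b=\|x_b-s\|$ and, for $r_b>0$, $\omega_b=(x_b-s)/r_b$. For $t\in\{\eta,2\eta,4\eta,\ldots\}$, define the shell $H_t=\{b:t\le r_b<2t\}$. For $b\in H_t$, put
\[
\kappa_b=\sum_{c\in H_t:\ r_c\le r_b}\pi_c\,\big(1+\ip{\omega_b}{\omega_c}\big).
\]
Let $W(s)$ be obtained from $V$ by discarding, in every shell, the points with $\kappa_b>C_1\eta/t$.

\begin{proposition}\label{peel}
There is an absolute constant $C_1\ge1$, independent of $c_1$, for which the following hold.
\begin{enumerate}
\item[(a)] Every target $S$ with $\sum_{a\in S}\pi_ar_a\le2400\eta$ is contained in $W(s)$.
\item[(b)] Every shell satisfies $\pi(W(s)\cap H_t)\le2C_1\eta/t$.
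\end{enumerate}
\end{proposition}
\begin{proof}
(a) Let $b\in S\cap H_t$. We show that $\kappa_b=O(\eta/t)$. For $c\notin S$, let $\bar z_c$ be the weighted mean of $z_{ac}$ over $a\in S$, and put $A_c=\ip{z_{bc}-\bar z_c}{\omega_b}$. Proposition~\ref{basic}(a) gives $\|v_b-\bar v_S\|\le\pi(S)$. Subtract from \eqref{stat} its mean over $S$, in which the pairs inside $S$ cancel. This gives
\begin{equation}\label{test}
\pi(S)\ge\sum_{c\in S}\pi_c\ip{z_{bc}}{\omega_b}+\sum_{c\notin S}\pi_cA_c+\ip{g_b-\bar g_S}{\omega_b}-62\eps .
\end{equation}
By \eqref{align}, $r_b\ip{z_{bc}}{\omega_b}\ge r_b-2r_c-\eta$, so the first sum is at least $\pi(S)-O(\eta/t)$. Monotonicity of $\partial h$ gives
\[
r_b\ip{g_b-g_a}{\omega_b}\ge\ip{g_b-g_a}{x_a-s}\ge-84r_a.
\]
The mean of $r_a$ over $S$ is $O(\eta)$, so the third term of \eqref{test} is at least $-O(\eta/t)$. Finally, $\eps\le\eta\delta\le2\eta/t$, because $t\le r_b\le2/\delta$. We obtain
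\begin{equation}\label{sumA}
\sum_{c\notin S}\pi_cA_c\le O(\eta/t).
\end{equation}

We next bound the individual terms from below. Two applications of \eqref{align} give $\ip{z_{bc}-z_{ac}}{x_b-x_a}\ge-2\eta$, and hence $r_b\ip{z_{bc}-z_{ac}}{\omega_b}\ge-2\eta-2r_a$. Therefore
\begin{equation}\label{allA}
A_c\ge-O(\eta/t)\qquad\text{for all }c\notin S.
\end{equation}
Now suppose that $c\notin S$ and $t\le r_c\le r_b$. Let $\varphi$ be the angle between $\omega_b$ and $\omega_c$. Comparing the unit vectors in the directions $(x_a-x_c,\mu_{ac})$ and $(s-x_c,0)$ gives $\|z_{ac}+\omega_c\|\le2(r_a+\eta)/r_c$. Thus
\[
A_c\ge\ip{z_{bc}}{\omega_b}+\cos\varphi-O(\eta/t).
\]
If $\varphi\le\pi/3$, we use $\ip{z_{bc}}{\omega_b}\ge0$ and $\cos\varphi\ge(1+\cos\varphi)/3$. If $\varphi>\pi/3$, then $\|x_b-x_c\|\ge t/2$, so $z_{bc}$ is within $2\eta/t$ of the unit vector along $x_b-x_c$. In the triangle with vertices $s,x_b,x_c$, the angle at $x_b$ is at most $(\pi-\varphi)/2$, because $r_c\le r_b$. Hence $\ip{z_{bc}}{\omega_b}\ge u-2\eta/t$ with $u=\sin(\varphi/2)$, and
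\[
u+\cos\varphi=(1-u)(1+2u)\ge1-u^2=(1+\cos\varphi)/2.
\]
In both cases $A_c\ge(1+\cos\varphi)/3-O(\eta/t)$.

Together with \eqref{sumA} and \eqref{allA}, this bounds the part of $\kappa_b$ with $c\notin S$ by $O(\eta/t)$. The remaining part is at most $2\pi(S\cap H_t)\le4800\eta/t$. This proves (a) for a suitable $C_1$.

(b) Let $R=W(s)\cap H_t$. The summands of $\kappa_b$ are nonnegative and their kernel is symmetric, so
\[
\frac{C_1\eta}{t}\,\pi(R)\ge\sum_{b\in R}\pi_b\kappa_b\ge\frac12\Big(\pi(R)^2+\Big\|\sum_{b\in R}\pi_b\omega_b\Big\|^2\Big)\ge\frac12\pi(R)^2.\qedhere
\]
\end{proof}

\subsection{On the implementation of one round}\label{impl}

The set $W(s)$ is obtained in $O(Nd+N\log N)$ operations, by sorting the $r_b$ and forming partial sums of $\pi_c$ and $\pi_c\omega_c$. It remains to solve the subproblem and to choose the centers $s$.

\begin{lemma}\label{solve}
A stationary pair can be computed in $\Ot(\cT(N)/\delta)$ operations.
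\end{lemma}
\begin{proof}
We first show that all the sums $\sum_b\pi_bz_{ab}$ can be computed to accuracy $\zeta$ in $\Ot(\cT(N))$ operations when $\max_a\|x_a\|\le3/\delta$. For general $d$ we sum directly. For fixed $d$ we use a tree code \cite{BH,GR}, as follows. Put
\[
\xi_a=(x_a,\eps w_a,0),\qquad \xi_b'=(x_b,0,\eps w_b)\qquad\text{in }\Re^{d+2}.
\]
Then $z_{ab}$ consists of the first $d$ coordinates of $(\xi_a-\xi_b')/\|\xi_a-\xi_b'\|$, and $\eps\le\|\xi_a-\xi_b'\|\le O(1/\delta)$. For each $a$, the points $\xi'_b$ can be partitioned among $O(\log(1/\eps))$ dyadic cubes, each of diameter at most a small constant times its distance from $\xi_a$. The kernel is homogeneous and analytic away from the origin. On such a cube, its Taylor polynomial of degree $O(\log(1/\zeta))$ therefore has error at most $\zeta$. It suffices to store the weighted moments up to that degree for each nonempty cube.

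Now use the norm $\|u\|_w^2=\sum_a\pi_a\|u_a\|^2/w_a$. The function $\Phi$ is $\eps$-strongly convex in this norm. Since $\mu_{ab}\ge\eps\max\{w_a,w_b\}$, the Hessian form of its first term is at most
\[
\sum_{\{a,b\}}\pi_a\pi_b\frac{\|u_a-u_b\|^2}{\mu_{ab}}\le\frac2\eps\|u\|_w^2 .
\]
Thus $\nabla\Phi$ is $(3/\eps)$-Lipschitz. The projection of $u$ onto $X$ keeps the direction of each $u_a$ and changes its length to $\min\{1/\delta,(\|u_a\|-\nu w_a)_+\}$. Here $\nu\ge0$ is the multiplier of the first constraint of $X$, and it is found by sorting the breakpoints.

For an $\eps$-strongly convex function with inverse condition number $q$, the accelerated projected gradient method with gradient errors of norm at most $\zeta$ satisfies
\[
\sqrt{\Phi(x^j)-\Phi^*}\le(1-\sqrt q)^{j/2}\sqrt{2(\Phi(x^0)-\Phi^*)}+O\big(\zeta/\sqrt{\eps q}\big)
\]
by \cite[Proposition 4]{SLB}. Here $q=\eps^2/3$ and $\Phi(0)-\Phi^*=O(1)$, and the extrapolated points lie in $3X$. The norm $\|\cdot\|_w$ and the maximum norm are equivalent within a factor $\sqrt{n/\delta}$. For any constant $C$, we therefore reach a point $x'$ within $(\eps/n)^C$ of the minimizer in $O(\eps^{-1}\log(n/\eps))$ iterations, with $\zeta$ a fixed power of $\eps/n$.

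Take one more step. Let $u=x'-(\eps/3)\widetilde\nabla\Phi(x')$, where $\widetilde\nabla$ is the computed gradient, and let $x$ be the projection of $u$. Put $\lambda=3\nu/\eps$ and $g_a=3(u_a-x_a)/(\eps w_a)$. The optimality conditions of the projection give $g_a\in\partial h(x_a)$ and complementarity. If $e_a$ is defined by the equation in \eqref{stat}, then
\[
w_ae_a-\eps x_a=\big(\widetilde\nabla\Phi(x')-\nabla\Phi(x)+(3/\eps)(x-x')\big)_a .
\]
The exact step is nonexpansive and fixes the minimizer. Hence the right side has norm at most $\eps$ when $C$ is large enough. Since $w_a\ge1$, the pair is stationary.
\end{proof}

\begin{lemma}\label{net}
Given $N$ weighted points and $r,m>0$, one can select centers among them in $\Ot(\cT(N))$ operations with the following properties. The centers are more than $4r$ apart. Each has mass at least $m$ within distance $2r$. Every subset of diameter at most $r$ and mass at least $m$ lies within distance $5r$ of one center.
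\end{lemma}
\begin{proof}
Mark every point that has mass at least $m$ within distance $r$, and mark only points that have mass at least $m$ within distance $2r$. Greedily choose a maximal set of marked points that are more than $4r$ apart. All points of a subset as in the statement are marked, which gives the last property. For general $d$ we compute all distances. For fixed $d$ we use a grid with cells of diameter $r$, so that each point inspects a bounded number of cells.
\end{proof}

\subsection{The local search and its complexity}

Let $t_0$ be the least number of the form $2^j\eta$ that is at least $4\cdot192^2C_1\eta$.

\begin{algorithm}[H]
\caption{{\bf ({\sc Search}) A local search for large cohesive sets}}\label{alg}
{\bf Input:} $V$, $m_0$, $\rho$ and $\delta$ satisfying \eqref{local}.
\begin{algorithmic}[1]
\STATE Compute a stationary pair $(x,\lambda)$ for the subproblem of Section~\ref{sub}.
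\STATE If $\lambda\le\delta$, output the set $T^+$ of Lemma~\ref{small} and return.
\STATE Apply Lemma~\ref{net} to the points $x_a$ with masses $\pi_a$, with $r=384\eta$ and $m=1/192$. Join two centers if their distance is at most $2t_0$.
\STATE For each connected component $\Gamma$, put $V_\Gamma=\bigcup_{s\in\Gamma}W(s)$. If $m(V_\Gamma)\ge m_0$, call {\sc Search} on $V_\Gamma$ with the same $m_0$, $\rho$ and $\delta$.
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{search}
Let $c_1$ be a sufficiently small absolute constant. Then Algorithm~\ref{alg} outputs only $(1+12\delta)\rho$-cohesive sets, and each target lies in one of them. It uses $\Ot(\cT(N)\,\delta^{-1}\min\{N,\delta^{-1}\})$ operations.
\end{proposition}
\begin{proof}
Step 2 is justified by Lemma~\ref{small}, so consider a call with $\lambda>\delta$. It has at most $192$ centers, because the balls of radius $2r$ around them are disjoint.

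Let $S$ be a target. By Lemma~\ref{large}(a), the points of $S$ within $192\eta$ of $\bar x_S$ have mass at least $1/96-1/192=1/192$. Hence some center $s$ is within $6r$ of $\bar x_S$, and $\sum_{a\in S}\pi_a\|x_a-s\|\le\eta+6r\le2400\eta$. By Proposition~\ref{peel}(a), the whole of $S$ is passed to a recursive call.

Next we show that every recursive call loses mass. Proposition~\ref{peel}(b) gives $\sum_{b\in W(s)\cap H_t}\pi_br_b\le4C_1\eta$, and there are $O(\log(2/(\delta\eta)))$ nonempty shells. A component $\Gamma$ has diameter at most $384t_0=O(\eta)$. For $s\in\Gamma$, it follows that
\[
\sum_{b\in V_\Gamma}\pi_b\|x_b-s\|=O\Big(\eta\log\frac2{\delta\eta}\Big).
\]
We fix $c_1$ so that this is at most $1/800$ for all $\delta\le1/100$. Since $\|x_b-s\|\le2/\delta$, Lemma~\ref{large}(b) gives $\pi(V\setminus V_\Gamma)\ge\delta/1600$. By \eqref{local}, the depth of the recursion is $O(1/\delta)$. It is also at most $N$.

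It remains to bound the branching. Open balls of radius $t_0$ around centers in different components are disjoint. The part of $W(s)$ outside the ball around $s$ has mass at most $4C_1\eta/t_0\le192^{-2}$. Therefore
\[
\sum_\Gamma m(V_\Gamma)\le(1+1/192)\,m(V)\le m(V)+m_0/2 .
\]
Give a call the potential $m(V)-m_0/2$, which is at least $m_0/2$. The total potential of its recursive calls does not exceed its own. This is clear for one call, and follows from the last display for two or more. Thus there are fewer than $192$ calls at each depth, and Lemmas~\ref{solve} and \ref{net} give the operation count.
\end{proof}

\section{Computing the hierarchy and the exact clusters}\label{sec4}

\subsection{A partition between two nearby parameters}

\begin{proposition}\label{bracket}
Consider an instance with $N$ points and positive integer masses of sum at most $n$. For $\rho>0$ and $0<\delta\le1/100$, one can deterministically compute a partition $\cQ$ into $(1+12\delta)\rho$-cohesive sets such that
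\[
\cP(\rho)\preceq\cQ\preceq\cP((1+12\delta)\rho),
\]
in $\Ot(\cT(N)\,\delta^{-1}\min\{N,\delta^{-1}\})$ operations.
\end{proposition}
\begin{proof}
For each $m_0=1,2,4,\ldots$ not exceeding $n$, apply Lemma~\ref{net} to the data with $r=4\rho m_0$ and $m=m_0$. For a center $q$, let $V_q$ and $U_q$ consist of the points within distance $5r$ and $12r$ of it, respectively. If $m(U_q)\ge96m_0$, output $U_q$. It has diameter at most $96\rho m_0$, so it is $\rho$-cohesive by Proposition~\ref{basic}(b). Otherwise $V_q$ satisfies \eqref{local}, and we run Algorithm~\ref{alg} on it.

Form $\cQ$ by merging outputs that intersect and leaving all other points as singletons. Its blocks are $(1+12\delta)\rho$-cohesive by Proposition~\ref{basic}(c). A cluster at $\rho$ with mass in $[m_0,2m_0)$ has diameter at most $r$ by Proposition~\ref{basic}(a). It therefore lies in some $V_q$, and hence in some output.

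Fix $m_0$, and suppose that a point lies in $J$ of the searched sets, one of which is $V_q$. The balls of radius $2r$ around these $J$ centers are disjoint. Each has mass at least $m_0$, and their points belong to $U_q$. Hence $J<96$, and the searched sets have total size at most $96N$. The sets $U_q$ are found directly for general $d$. For fixed $d$ they are found with a grid, and have total size $O(N)$ by packing. Proposition~\ref{search} now gives the count.
\end{proof}

\subsection{The entire hierarchy}\label{bisect}

We return to \eqref{P}, and write $\cP_\tau=\cP(e^\tau)$. Let $d_{\min}$ and $d_{\max}$ be the extreme distances between the data. We compute $d_{\min}$, which for fixed $d$ takes $O(n\log n)$ operations \cite{BS}, and $D=2\max_i\|y_i-y_1\|\in[d_{\max},2d_{\max}]$. Put
\[
I_0=[\log(d_{\min}/(3n)),\ \log(D/n)].
\]
By Proposition~\ref{basic}, $\cP_\tau$ consists of singletons at the left end of $I_0$ and of one block at the right end. The length of $I_0$ lies between $\log3$ and $\log(6\Delta)$.

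We bisect $I_0$ repeatedly. With an interval $I=[\tau,\tau+\ell]$ we keep two partitions satisfying
\begin{equation}\label{inv}
\cP_{\tau-2\ell}\preceq\cQ_I^-\preceq\cP_{\tau-\ell},\qquad \cP_{\tau+2\ell}\preceq\cQ_I^+\preceq\cP_{\tau+3\ell}.
\end{equation}
For $I_0$ these are the two trivial partitions. The \emph{reduced instances} of $I$ are obtained by contracting the blocks of $\cQ_I^-$, restricting to each block of $\cQ_I^+$, and dropping the instances with one point. By Proposition~\ref{basic}(d), they determine the clusters for all parameters in $[\tau-\ell,\tau+2\ell]$. Their total number of points $N_I$ satisfies
\begin{equation}\label{size}
N_I\le2\big(|\cQ_I^-|-|\cQ_I^+|\big)\le2\big(|\cP_{\tau-2\ell}|-|\cP_{\tau+3\ell}|\big).
\end{equation}

If $N_I=0$, the clusters throughout $I$ are given by $\cQ_I^-$, and we do not bisect $I$. Otherwise, let $[\tau',\tau'+\ell']$ be a half of $I$. Then $[\tau'-2\ell',\tau'+3\ell']\subseteq[\tau-\ell,\tau+2\ell]$. We obtain \eqref{inv} for this half by applying Proposition~\ref{bracket} to the reduced instances of $I$, at $\log\rho=\tau'\pm2\ell'$ and with tolerance $\min\{\ell'/12,1/100\}$. Only the reduced instances are stored, with one original representative for each contracted point. A bisection thus costs
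\begin{equation}\label{cost}
\Ot\big(\cT(N_I)\,\ell^{-1}\min\{N_I,\ell^{-1}\}\big)\quad\text{if }\ell\le1,\qquad \Ot(\cT(N_I))\quad\text{if }\ell>1 .
\end{equation}

\begin{theorem}\label{tree}
For any data in \eqref{P} and any $\delta\in(0,1)$, a deterministic algorithm computes a dendrogram whose partitions $\cQ(\rho)$ satisfy
\[
\cP(\rho/(1+\delta))\preceq\cQ(\rho)\preceq\cP(\rho)\qquad\text{for all }\rho>0 .
\]
It uses $\Ot(n/\delta^2)$ operations for fixed $d$, and $\Ot(n^2d/\delta^2)$ operations for general $d$.
\end{theorem}
\begin{proof}
Bisect until $3\ell\le\log(1+\delta)$. At each level, \eqref{size} gives $\sum_IN_I\le10n$, because each parameter lies in at most five of the intervals $(\tau-2\ell,\tau+3\ell]$. Summing \eqref{cost} over the levels gives the operation count.

For each reduced instance of a final interval $[\tau,\tau+\ell]$, connect its representatives by a tree with edges labeled $\tau+3\ell$. This creates at most $10n$ edges. Let $\cQ(\rho)$ consist of the connected components formed by the edges with label at most $\log\rho$. Sorting the edges produces the dendrogram.

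By \eqref{inv}, the ends of an edge lie in one cluster at its label, so $\cQ(\rho)\preceq\cP(\rho)$. Conversely, $\cQ_I^-\preceq\cP_\tau$ and $\cP_{\tau+\ell}\preceq\cQ_I^+$, and the clusters are constant on intervals with $N_I=0$. By induction from left to right, the edges with label at most $\tau+3\ell$ connect every block of $\cP_{\tau+\ell}$, for each interval $[\tau,\tau+\ell]$ of the final grid. Hence $\cP(e^{-3\ell}\rho)\preceq\cQ(\rho)$.
\end{proof}

\subsection{The exact clusters at one parameter}

Given $\rho$ with $\log\rho\in I_0$, we follow only the intervals that contain $\log\rho$. We stop as soon as $N_I=0$ and return $\cQ_I^-$. For $\log\rho\notin I_0$ the answer is trivial. This algorithm takes no tolerance as input.

\begin{theorem}\label{exact}
For any data in \eqref{P}, the algorithm returns exactly $\cP(\rho)$ whenever $\rho$ is not a fusion value. Its cost satisfies the following bounds.
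\begin{enumerate}
\item[(a)] If $\log\rho$ is at distance at least $\gamma\in(0,1)$ from the logarithm of every fusion value, the cost is $\Ot(n/\gamma^2)$ for fixed $d$ and $\Ot(n^2d/\gamma^2)$ for general $d$.
\item[(b)] For each $\vartheta\in(0,1)$ there is a set ${\cal E}\subset\Re$ of Lebesgue measure at most $\vartheta$, depending on the data, such that for all $\log\rho\notin{\cal E}$ the cost is
\[
\Ot(n^2d/\vartheta^2)\ \text{ for general $d$},\qquad \Ot\big((n/\vartheta)^{3/2}\big)\ \text{ for fixed $d$}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Write $\sigma=\log\rho$. If $I$ has length $\ell$ and contains $\sigma$, then \eqref{size} gives
\[
N_I\le N_\ell(\sigma):=2\big(|\cP_{\sigma-3\ell}|-|\cP_{\sigma+3\ell}|\big).
\]
In the setting of (a), this vanishes once $3\ell<\gamma$. So the algorithm stops, its answer is correct by \eqref{inv}, and \eqref{cost} proves (a).

For (b), the function $|\cP_\sigma|$ is nonincreasing with total decrease $n-1$. Hence
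\[
\int_\Re N_\ell(\sigma)\,d\sigma\le12n\ell .
\]
Let $\Lambda$ be the set of interval lengths in $(\vartheta/(24n),1]$, and let $K=|\Lambda|=O(\log(n/\vartheta))$. Put $Z(\sigma)=\sum_{\ell\in\Lambda}N_\ell(\sigma)/\ell$. Let ${\cal E}$ consist of those $\sigma$ that are within $\vartheta/(4n)$ of the logarithm of a fusion value, together with those for which $Z(\sigma)>24nK/\vartheta$. The first part has measure at most $\vartheta/2$, and so does the second by Markov's inequality.

For $\sigma\notin{\cal E}$, the algorithm stops no later than at the first length $\ell\le\vartheta/(12n)$, which belongs to $\Lambda$. The levels with $\ell>1$ cost $\Ot(\cT(n))$. For general $d$, \eqref{cost} bounds the cost of the others, up to logarithmic factors, by
\[
d\sum_{\ell\in\Lambda}\big(N_\ell(\sigma)/\ell\big)^2\le d\,Z(\sigma)^2 .
\]
For fixed $d$, we use $\min\{N,\ell^{-1}\}\le(N/\ell)^{1/2}$ and obtain the bound $Z(\sigma)^{3/2}$.
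\end{proof}

\begin{remark}
Suppose that a proposed parameter is multiplied by $e^u$, where $u$ is uniform on $[0,\alpha]$ and $\alpha>0$ is a constant. For every data set, the exact clusters at the resulting parameter are then found in $\Ot(n^2d)$ operations with probability at least $0.99$. The algorithm never returns a wrong partition.
\end{remark}

\subsection{Large clusters in high dimension}

The quadratic cost in general dimension can be avoided when only large clusters are wanted.

\begin{theorem}\label{sample}
Let $\rho>0$, $\delta\in(0,1)$ and $1\le k\le n$. For any data in \eqref{P}, in any dimension, a randomized algorithm computes a partition in $O(nkd)+\Ot(k^4d/\delta^6)$ operations. With probability at least $1-1/n$, this partition refines $\cP((1+\delta)\rho)$, and each block of $\cP(\rho)$ with at least $n/k$ points lies in one of its blocks.
\end{theorem}
\begin{proof}
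Put $\rho_j=(1+j\delta/4)\rho$, $\zeta=\delta/(32k)$ and $J=\lceil8\zeta^{-2}\log(6n^2)\rceil$. Draw a sample $B$ of $J$ points uniformly with replacement, and give each the mass $n/J$. Apply Proposition~\ref{bracket} to $B$ at $\rho_1$ with tolerance $\delta/100$, absorbing the common mass into the parameter. The resulting blocks are $\rho_2$-cohesive. For each of the at most $2k$ blocks $T$ with $m(T)\ge n/(2k)$, form
\[
R_T=\{i:\|y_i-\bar y_T\|\le\rho_2m(T)\}.
\]
Merge those sets $R_T$ that intersect, and leave the other points as singletons. The cost is as stated.

Fix solutions $(x,z)$ of \eqref{kkt} for the full data at $\rho_0$ and at $\rho_4$. The mean of $J$ independent identically distributed vectors of norm at most $1$ deviates from its expectation by more than $\zeta$ with probability at most $2e^{-J\zeta^2/8}$ \cite{Pin}. By a union bound over at most $3n$ means, the following two statements hold with probability at least $1-1/n$. First, every block $S$ of $\cP(\rho)$ with at least $n/k$ points has a sampled part $S'$ of mass at least $n/(2k)$. Second, for the solution at each $\rho_j$, $j\in\{0,4\}$, and for every $i$,
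\begin{equation}\label{samp}
y_i-e_i=x_i+\rho_j\sum_{b\in B}m_bz_{ib},\qquad \|e_i\|\le\frac{\delta\rho n}{16k}.
\end{equation}
In particular, the vectors $e_i$ have diameter at most $\delta\rho\,m(T)/4$ whenever $m(T)\ge n/(2k)$.

Take $j=0$ and a block $S$ as above. In \eqref{samp}, the vector $x_i$ and the terms with $b\notin S'$ do not depend on $i\in S$. Hence $S'$ is $\rho_1$-cohesive by Proposition~\ref{basic}(b), and subtracting the mean over $S'$ gives $\|y_i-\bar y_{S'}\|\le\rho_1m(S')$ on $S$. The set $S'$ lies in a block $T$, and $\|\bar y_{S'}-\bar y_T\|\le\rho_2m(T\setminus S')$. Therefore $S\subseteq R_T$.

Now take $j=4$ and any selected block $T$. By \eqref{samp}, $x$ solves the sampled problem with data $y-e$. For these data $T$ is $\rho_3$-cohesive, so $x$ takes a single value $\xi$ on $T$. Let
\[
\phi(u)=\frac12\|u\|^2+\rho_4\sum_{b\in B}m_b\|u-x_b\|.
\]
Equation \eqref{samp} gives $y_i-e_i\in\partial\phi(x_i)$ for every $i$. When we average it over $T$, the terms with $b\in T$ cancel. Thus $\partial\phi(\xi)$ contains the ball of radius $\rho_4m(T)$ around $\bar y_T-\bar e_T$. This ball contains $y_i-e_i$ for all $i\in R_T$. Since $\phi$ is strictly convex, $x_i=\xi$ on $R_T$. So $R_T$ lies in one block of $\cP(\rho_4)$.
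\end{proof}

\section{Conclusion}\label{sec5}

Two computational properties of the scalar clustered lasso persist for vectors, although sorting is no longer available. For most values of the parameter, the exact clusters cost no more than a direct evaluation of the regularizer, up to logarithmic factors. In fixed dimension, the whole hierarchy can be computed to any fixed relative accuracy in nearly linear time.

The results are limited to the proximal problem \eqref{P} with equal weights, without a design matrix or an additional sparsity term. They give the partitions and not the centroids. The constants are large, and we have not tested the method numerically. For exact clusters at a typical parameter in fixed dimension, our bound is $\Ot(n^{3/2})$ and falls short of nearly linear time. By the proof of Theorem~\ref{exact}, a cost of $\Ot(N/\delta)$ in Proposition~\ref{bracket} would close this gap.

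\end{document}
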